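# Beyond Trajectory-Level Entropy: Non-Convergence and Recurrent Collapse of Soft-Max Policy Gradient Methods with an Entropy Bonus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step entropy bonus is the standard exploration device of policy gradient (PG) methods such as A3C and PPO. Unlike trajectory-level entropy regularization, it is not derived from a fixed objective, and Neu, Jonsson and Gómez conjectured in 2017 that the resulting algorithm need not converge. We prove the conjecture for discounted tabular problems with a constant coefficient $\lambda$, and show that the failure can be almost total. For every discount factor $\gamma\ge0.92$ and every $0<\lambda\le1/40$, we construct a two-action problem with rewards in $[0,1]$, a uniform initial distribution and a unique, nearly optimal stationary point. From every initialization, the expected return of stochastic PG almost surely has limit superior at least $(\gamma-e^{-1/\lambda})/(1-\gamma)$ and limit inferior at most $e^{-1/\lambda}/(1-\gamma)$. Conversely, on each fixed problem, a small enough $\lambda$ gives global convergence with $\mathcal O(\epsilon^{-2})$ samples. Both results extend the tracking argument of Ding, Zhang, Lee and Lavaei to updates that are not gradients.

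**Index Terms:** Reinforcement learning, policy gradient, entropy bonus, stochastic approximation.

## I. Introduction

An entropy bonus keeps a PG method from committing to an action too early. It goes back to Williams and Peng [2] and is part of A3C [3] and PPO [4]. At each visited state, these methods add the gradient of the policy's entropy to the update, while the returns contain only the original rewards.

Most convergence theory concerns a different method, in which the entropy also enters the returns [5]. That method ascends a fixed objective. It converges globally with exact gradients [6], [7], and Ding, Zhang, Lee and Lavaei [1] proved global convergence with sampled gradients. These analyses do not cover the one-step bonus. Neu, Jonsson and Gómez [8, Sec. 5.2.1] observed that its objective changes at every iteration and wrote, "we believe the algorithm does not converge." To our knowledge, this has been neither proved nor refuted. Since every stationary point is within $\mathcal O(\lambda)$ of optimal, one might also hope that any failure to converge costs only $\mathcal O(\lambda)$.

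We settle both questions for discounted problems with a constant coefficient. Our starting point is the main idea of [1]. A random-horizon estimator has uniformly bounded variance despite its unbounded logarithmic term. The stochastic iterates therefore track the exact dynamics over finite horizons, after which a stopped martingale can hold them near a stable point. Neither step needs the mean update to be a gradient. We make three contributions.

- We give an explicit example with three states and two actions on which stochastic PG with an entropy bonus almost surely fails to converge, whatever the initialization.
- We show that an arbitrarily small bonus can make the return swing forever between nearly its largest possible value and nearly zero. Hence no last-iterate bound that vanishes with $\lambda$ can hold uniformly over problems.
- On each fixed problem, we prove that a small enough bonus gives a unique stationary point, almost sure global convergence and an $\mathcal O(\epsilon^{-2})$ sample complexity.

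### A. Related work

O'Donoghue et al. [9] identified the stationary points as Boltzmann policies of their own Q-functions and bounded their Bellman residuals. Schulman et al. [10] compared the two forms of entropy experimentally. Asadi and Littman [11] showed that the Boltzmann operator can have several fixed points, and simulated constant-step SARSA moving between them. Our examples have one stationary point, and they oscillate with vanishing steps and even without noise.

The closest positive result is due to Asad, Babanezhad and Vaswani [12]. For natural-gradient-type updates with entropy in the actor only, they show that the uniform *mixture* of the iterates reaches an $\mathcal O(\lambda)$ neighborhood of the optimum. They do not prove that the iterates converge. Nota and Thomas [13] studied a different non-gradient effect, caused by undiscounted state weights. We use the correct discounted weights, so the bonus alone causes the failure.

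Several of our tools have precedents. The random horizons come from [14], as used in [1]. The limit-set method is Benaïm's [15], and we use Pemantle's theorem on unstable points [16]. Our three-state example resembles the FitzHugh oscillator [17]. The amplification through stale decisions is inspired by counterexamples for asynchronous policy iteration [18]. Duplicated and feeder states were used in [19] to control visitation weights.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathrm{sp}(u)=\max_a u_a-\min_a u_a$, and $\sigma(u)=1/(1+e^{-u})$. Iterations are indexed by $n$ and continuous time by $t$. An *entire solution* of a differential equation is a bounded solution defined on all of $\mathbb R$. A set is *invariant* if the flow preserves it in both time directions.

## II. Preliminaries

**Markov decision processes.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$ with full support. The functions $V^\pi,Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ are always unregularized, and $V^*,Q^*$ are the optimal values. The occupancy $w^\pi(s)=\sum_{h\ge0}\gamma^h\mathbb P(s_h=s)$ satisfies $w^\pi(s)\ge\rho(s)$ and $\sum_s w^\pi(s)=1/(1-\gamma)$.

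**Soft-max parameterization.** Let $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$. All updates below preserve $\sum_a\theta_{s,a}$, so without loss of generality we work in $\Theta=\{\theta:\sum_a\theta_{s,a}=0\text{ for all }s\}$. For any initial distribution, the PG theorem [6] gives
$$\partial V^\theta(\rho)/\partial\theta_{s,a}=w^\theta(s)\,\pi_\theta(a|s)\,A^\theta(s,a).\tag{1}$$

**The entropy bonus.** Let $\mathbb H_s(\theta)$ be the entropy of $\pi_\theta(\cdot|s)$, and let $\lambda>0$. The mean update is
$$g(\theta)=\nabla V^\theta(\rho)+\lambda\sum_s w^\theta(s)\nabla\mathbb H_s(\theta).\tag{2}$$
With $\bar\theta_s=\sum_a\pi_\theta(a|s)\theta_{s,a}$, its coordinates are
$$g_{s,a}(\theta)=w^\theta(s)\,\pi_\theta(a|s)\left[A^\theta(s,a)+\lambda(\bar\theta_s-\theta_{s,a})\right].\tag{3}$$
We call $\dot\theta=g(\theta)$ the *exact flow*, denote it by $\Phi_t$, and call the zeros of $g$ in $\Theta$ *stationary points*.

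**Bias at stationary points.** We have
$$\bar\theta_s-\theta_{s,a}=-\log\pi_\theta(a|s)-\mathbb H_s(\theta)\ge-\log|\mathcal A|.\tag{4}$$
At a stationary point, therefore, $A^\theta\le\lambda\log|\mathcal A|$. The performance difference identity then gives $\|V^*-V^\theta\|_\infty\le\lambda\log|\mathcal A|/(1-\gamma)$.

## III. Stochastic PG methods with an entropy bonus

### A. Sampling the update

We use the estimator of [1] with the entropy removed from the return. Draw independent horizons $H,H'$ with $\mathbb P(H\ge h)=\gamma^h$ and $\mathbb P(H'\ge h)=\gamma^{h/2}$ for integers $h\ge0$. Run $\pi_\theta$ from $\rho$ and set
$$\hat Q=\sum_{h=0}^{H'}\gamma^{h/2}r(s_{H+h},a_{H+h}),\qquad
\hat g(\theta)=\frac{\nabla\log\pi_\theta(a_H|s_H)}{1-\gamma}\left(\hat Q-\lambda\log\pi_\theta(a_H|s_H)\right).$$
The algorithm averages $B_n$ independent samples:
$$\theta_{n+1}=\theta_n+\frac{\eta_n}{B_n}\sum_{i=1}^{B_n}\hat g^{\,i}(\theta_n).\tag{5}$$

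**Assumption 1.** The schedules are deterministic, $B_n$ is bounded, and $c_1n^{-\alpha}\le\eta_n\le c_2n^{-\alpha}$ for some $c_1,c_2>0$ and $\alpha\in(1/2,1]$.

This allows any finite first phase, so it includes the two-phase schedule of [1]. The four lemmas of this section are proved in the Appendix.

**Lemma 1.** *There are constants $G,L$ such that $\mathbb E\hat g(\theta)=g(\theta)$ and $\mathbb E\|\hat g(\theta)\|^2\le G^2$ for all $\theta$, and $g$ is $L$-Lipschitz.*

### B. Tracking the exact flow

Let $t_n=\sum_{j<n}\eta_j$, and define the martingale $M_n=\sum_{j<n}(\theta_{j+1}-\theta_j-\eta_jg(\theta_j))$. The next lemma is the comparison behind the first phase of [1], stated for the field $g$.

**Lemma 2.** *For $m\le n$,*
$$\|\theta_n-\Phi_{t_n-t_m}(\theta_m)\|\le e^{L(t_n-t_m)}\Big(\max_{m\le k\le n}\|M_k-M_m\|+LG\sum_{j=m}^{n-1}\eta_j^2\Big).$$

**Lemma 3.** *Under Assumption 1, almost surely $(\theta_n)$ is bounded and its accumulation points form a nonempty compact invariant set. The same holds for every forward orbit of the exact flow.*

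**Lemma 4.** *Let $|\mathcal A|=2$. Suppose that the Jacobian of $g$ on $\Theta$ at a stationary point $\theta^\circ$ has no eigenvalue on the imaginary axis and has one with positive real part. Under Assumption 1, $\mathbb P(\theta_n\to\theta^\circ)=0$.*

## IV. Non-convergence on three states

### A. Two-action dynamics

In this section and in Sections VI–VIII, we take $\mathcal A=\{0,1\}$, $\gamma\in[0.92,1)$ and $\lambda\le1/40$, and we **measure rewards in units of $\lambda$**. Rewards then lie in $[0,R]$ and values in $[0,X]$, where
$$R=1/\lambda\ge40,\qquad X=R/(1-\gamma).$$
Put $x_s=\theta_{s,1}-\theta_{s,0}$ and $\Delta_s=Q(s,1)-Q(s,0)$. After a constant change of time, (3) becomes
$$\dot x_s=w(s)\,\sigma'(x_s)\,(\Delta_s-x_s).\tag{6}$$
Each logit thus follows its action gap with a lag.

**Lemma 5.** *Let $\dot x=k(t)(\Delta(t)-x)$, where $k\ge k_0>0$, both $k$ and $\Delta$ are continuous, and $\Delta$ is bounded.*

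1. *If $|\Delta-c|\le\varepsilon$ on $[t',t]$ for a constant $c$, then $|x(t)-c|\le\varepsilon+e^{-k_0(t-t')}|x(t')-c|$.*
2. *An entire solution satisfies $\inf\Delta\le x\le\sup\Delta$. If $|\Delta-\tilde\Delta|\le\varepsilon$ for a $K$-Lipschitz function $\tilde\Delta$, it also satisfies $|x-\tilde\Delta|\le\varepsilon+K/k_0$.*

*Proof.* Both parts follow from variation of constants. For an entire solution, that formula reads $x(t)=\mathbb E\Delta(t-\tau)$, where $\mathbb P(\tau>u)=\exp(-\int_{t-u}^tk)$. In particular, $\mathbb E\tau\le1/k_0$. ∎

### B. The example

Let $\phi(u)=u\sigma(u)$ and $\psi(u)=u\sigma(-u)=u-\phi(u)$. Then
$$\phi''(u)=\sigma'(u)\big(2-u\tanh(u/2)\big),\qquad \phi'(u)-1=\sigma(-u)\big(u\sigma(u)-1\big).$$
Hence $\psi$ is strictly decreasing on $[2,\infty)$. Also, $\phi'$ attains its global maximum $\kappa$ at the positive root $u^*\in(2.396,2.4)$ of $u\tanh(u/2)=2$, and it decreases afterwards. Put $p=\sigma(u^*)$ and $\nu=\kappa-1$. The equation for $u^*$ gives
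$$p=\tfrac12+\tfrac1{u^*}\in(0.916,0.918),\quad \kappa=\tfrac12+\tfrac{u^*}4\in(1.099,1.1),\quad \phi(u^*)=2\kappa,\quad\psi(u^*)=2\nu.$$
Let $q=\sigma(40)$ and $\mu=\sigma'(40)=q(1-q)$, and define
$$b=\frac{1+(\nu+\mu)/16}{\kappa}\in(0.914,0.916),\qquad v^*=10q+2\kappa\in(12,12.2).$$

The MDP $\mathcal M_0$ has states $0,1,2$ and initial distribution $\bar\rho=(1,200,1)/202$. State $0$ is an absorbing sink. Here and below, unspecified rewards are zero and unspecified probability goes to the sink.

| State, action | Reward | Transition |
|---|---|---|
| $(1,1)$ | $r_1=(1-b)v^*+2\nu$ | to state 1 with probability $b/\gamma$ |
| $(1,0)$ | $0$ | to state 2 with probability $1/(4\gamma)$ |
| $(2,1)$ | $r_2=40-v^*/4$ | to state 1 with probability $1/(4\gamma)$ |

With $v=V(1)$, the Bellman equations are
$$\Delta_2=r_2+\frac v4,\quad V(2)=\sigma(x_2)\Delta_2,\quad\Delta_1=r_1+bv-\frac{V(2)}4,\quad v=\frac{V(2)}4+\sigma(x_1)\Delta_1.\tag{7}$$
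The sink's logit decays to zero and affects nothing else. Write $\dot x=f(x)$ for the system (6) in $x=(x_1,x_2)$, and put $x^*=(u^*,40)$.

**Lemma 6.**

1. *Every policy has $0\le v\le v^*+4<17$ and $(\Delta_1,\Delta_2)\in\mathcal R:=[-17,17]\times[36,41]$.*
2. *The only zero of $f$ is $x^*$, and $v(x^*)=v^*$.*
3. *Both eigenvalues of the Jacobian $J$ of $f$ at $x^*$ have positive real part.*
4. *The set $\mathcal R\cap\{v=v^*\}$ is an arc through $x^*$ joining two sides of $\mathcal R$. On this arc, $\nabla v\cdot f\ne0$ except at $x^*$.*

*Proof.* **Statement 1.** The vector $(0,v^*+4,41)$ dominates its image under the Bellman optimality operator, because $2\nu+4b<4$, $41/4<v^*$ and $r_2+(v^*+4)/4=41$. It therefore bounds all values and Q-values. Finally, $\Delta_2\ge r_2>36$.

**Statement 2.** At $x^*$, the system (7) is solved by $v=v^*$ and $(\Delta_1,\Delta_2)=x^*$. At any zero of $f$ we have $x_i=\Delta_i$. Such a zero is thus determined by its value $v$, which solves
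$$v=F(v):=\frac{\phi(y)}4+\phi(u),\qquad y=r_2+\frac v4,\quad u=r_1+bv-\frac{\phi(y)}4.$$
For $v\in[0,v^*+4]$ we have $y\in[36,41]$. With $k=\phi'(y)/16<b$,
$$F'(v)=k+\phi'(u)(b-k)\le\kappa b-\nu k=1+\frac{\mu-\nu(\phi'(y)-1)}{16}<1.$$
The last step uses $\nu(\phi'(41)-1)>3.9e^{-41}>e^{-40}>\mu$. So $F$ has only one fixed point in this range.

**Statement 3.** Let $D=1-bp-(1-p)q/16\in(0,0.163)$. Differentiating (7) at $x^*$ gives $\partial_1v=(\kappa-p)/D$ and $\partial_2v=10(1-p)\mu/D$, and then
$$\partial_1\Delta_1-1=\frac{\mu+\nu(1-q)}{16D},\quad\partial_2\Delta_1=-\frac{10(1-b)\mu}D,\quad\partial_1\Delta_2=\frac{\kappa-p}{4D},\quad\partial_2\Delta_2=\frac{5(1-p)\mu}{2D}.$$
The first quantity lies in $(\mu/(16D),\,0.07\mu/D)$ and the last in $(0,1)$. We have $J=\mathrm{diag}\big(w(1)p(1-p),\,w(2)\mu\big)(\partial\Delta-I)$, and
$$\det(\partial\Delta-I)>\frac\mu D\Big(-0.07+\frac{2.5\cdot0.084\cdot0.181}{0.163}\Big)>0.$$
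Since $w(2)=\bar\rho(2)+(1-p)w(1)/4$ and $w(1)\ge\bar\rho(1)$,
$$\operatorname{tr}J>\mu\Big[w(1)(1-p)\Big(\frac p{16D}-\frac14\Big)-\bar\rho(2)\Big]>\mu\,\frac{200\cdot0.082\cdot0.1-1}{202}>0.$$

**Statement 4.** By (7), $v=v^*$ holds exactly when
$$\sigma(-x_1)\Delta_1=\psi(u^*),\qquad\text{where }\Delta_1=u^*+10\big(q-\sigma(x_2)\big),$$
and in that case $\Delta_2=40$. For $x_2\in[36,41]$, this determines $x_1\in(2,3)$ continuously, with $x_1=u^*$ at $x_2=40$.

If $x_2>40$, then $f_2<0$ and $\Delta_1<u^*$, so $x_1<u^*$. It follows that $x_1\sigma(-x_1)>\psi(u^*)=\Delta_1\sigma(-x_1)$, and hence $f_1<0$. If $x_2<40$, all these inequalities reverse. By (1), both partial derivatives of $v$ are positive on the arc, because $\Delta_1,\Delta_2>0$ there. The claim follows. ∎

### C. Failure to converge

**Proposition 1.** *On $\mathcal M_0$, every solution of the exact flow with $x(0)\ne x^*$ approaches a nonconstant periodic orbit. Under Assumption 1, for every initial point, the policies generated by (5) almost surely do not converge.*

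*Proof.* Such a solution is bounded, and it cannot accumulate at the source $x^*$. Its limit set contains no zero of $f$, so it is a periodic orbit by the Poincaré–Bendixson theorem [20].

Suppose the stochastic policies converge. By Lemma 3, $\theta_n$ then converges to an invariant point, which must be the unique stationary point. By Lemma 4, this has probability zero. ∎

## V. Main results

Proposition 1 proves the conjecture of [8], but its oscillation changes the return by only $\mathcal O(\lambda)$. Our main theorem shows that the algorithm can amplify this oscillation to almost the whole range of returns. In this section, rewards are in their original units.

**Theorem 1.** *Let $\gamma\in[0.92,1)$ and $\lambda\in(0,1/40]$. There is a finite MDP with two actions, rewards in $[0,1]$, uniform initial distribution $\rho$ and exactly one stationary point, for which the following holds. For every initial point and every schedule satisfying Assumption 1, the iterates (5) almost surely satisfy*
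$$\limsup_{n\to\infty}V^{\theta_n}(\rho)\ge\frac{\gamma-e^{-1/\lambda}}{1-\gamma},\qquad\liminf_{n\to\infty}V^{\theta_n}(\rho)\le\frac{e^{-1/\lambda}}{1-\gamma}.$$
*Both bounds also hold for the exact flow started at the uniform policy.*

**Theorem 2.** *Fix any MDP as in Section II. There are $\lambda_0,c,C>0$ such that the following hold for all $\lambda\in(0,\lambda_0]$.*

1. *There is exactly one stationary point $\theta_\lambda$, and $\|V^*-V^{\theta_\lambda}\|_\infty\le Ce^{-c/\lambda}$.*
2. *From every initial point, the exact flow converges to $\theta_\lambda$. Under Assumption 1, so do the iterates (5), almost surely.*
3. *For every $\theta_1$ and $\delta\in(0,1)$, there are a two-phase schedule with $B_n=1$ and constants $T_1,C'$ such that $\mathbb P(\|\theta_T-\theta_\lambda\|\le\epsilon)\ge1-\delta$ for all $\epsilon>0$ and $T\ge T_1+C'\epsilon^{-2}$.*

### A. Discussion

For the common choice $\gamma=0.99$ and $\lambda=0.01$, returns lie in $[0,100]$. In Theorem 1, the return is infinitely often above $98.9$ and infinitely often below $10^{-41}$, although the stationary point is within $0.7$ of optimal.

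The two theorems differ in the order of their quantifiers. Every MDP has a safe range of coefficients, but no small coefficient is safe for every MDP. The exponentially small bias in Theorem 2 parallels the known bound for trajectory-level entropy [21].

Theorem 1 is a worst-case statement about last iterates. Its MDP is very large and finely tuned, and the collapses may occupy a tiny fraction of the time. We make no claim about averaged iterates or annealed coefficients. The constants in Theorem 2 depend on the instance and are not explicit.

The proof of Theorem 1 has three parts. Section VI turns $\mathcal M_0$ into a clock that tolerates perturbation. Section VII builds an amplifier driven by this clock, allowing each state its own learning rate. Section VIII removes the individual rates. Theorem 2 is proved in Section IX.

## VI. A clock that tolerates perturbation

States that lead into $\mathcal M_0$ change its occupancies but not its values. We therefore study
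$$\dot x_i=\omega_i(t)f_i(x),\quad i=1,2,\qquad\omega_i:\mathbb R\to[1,1+\zeta]\text{ continuous}.\tag{8}$$
Given $\iota,K>0$, define the *phase* $z=(v^*+\iota-v)/(2\iota)$. A *sweep* is a time interval on which $z$ goes from $0$ to $1$ with $\dot z\ge1/K$.

**Lemma 7.** *There are $\zeta,\iota,K>0$ with the following properties.*

1. *For all $\omega\in[1,1+\zeta]^2$, both eigenvalues of $\mathrm{diag}(\omega)J$ have positive real part. No solution of (8) other than $x\equiv x^*$ converges to $x^*$.*
2. *Every entire solution of (8) other than $x\equiv x^*$ satisfies $|\dot z|\le K$ and has a sweep.*

*Proof.* By Lemma 6, there is $P\succ0$ with $PJ+J^\top P\succ0$. For small $\zeta$, this inequality holds uniformly with $J$ replaced by $\mathrm{diag}(\omega)J$. Hence $(x-x^*)^\top P(x-x^*)$ grows exponentially on the closure of a small open sublevel set $\mathcal E\subset\mathcal R$. This proves Statement 1.

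The compact set $\mathcal K=\mathcal R\setminus\mathcal E$ is forward invariant under (8). Entire solutions lie in $\mathcal R$ by Lemma 5, so all except $x^*$ enter $\mathcal K$. By Lemma 6(4) and compactness, after shrinking $\zeta$ there are $\iota_0,k_0>0$ such that
$$|\dot v|\ge k_0\quad\text{on }\mathcal K\cap\{|v-v^*|\le\iota_0\}.\tag{9}$$

An unperturbed solution from $x\in\mathcal K$ approaches a periodic orbit in $\mathcal K$. A planar periodic orbit encloses a zero of the field [20], so this one encloses $x^*$. It therefore meets the arc of Lemma 6(4), and by (9) it contains values of $v$ on both sides of $v^*$.

Thus there are $\iota_x>0$ and times $0<t'<t''$ with $v(t')>v^*+\iota_x$ and $v(t'')<v^*-\iota_x$. By Grönwall's inequality, these inequalities persist under (8) for nearby initial points and small $\zeta$. A finite cover of $\mathcal K$ gives one $\zeta$ and one $\iota\le\iota_0$ that work for all initial points.

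Take the last time before $t''$ at which $v=v^*+\iota$, and the first later time at which $v=v^*-\iota$. Between them, (9) forces $\dot v\le-k_0$. Since $|\dot v|$ is bounded on $\mathcal R$, a large $K$ gives Statement 2. ∎

We fix these $\zeta,\iota,K$ from now on.

## VII. Amplification of the oscillation

Given positive integer *rates* $\ell_s$, the *rated flow* is
$$\dot x_s=\ell_s\,w(s)\,\sigma'(x_s)\,(\Delta_s-x_s).\tag{10}$$

A *module* is a finite acyclic set of two-action states, with rewards in $[0,R]$, rates $\ell_s$, masses $m_s>0$ and a distinguished root. Transitions that leave it go to the sink or to state 1 of the clock. It is *$\varepsilon$-small* if $\sum_sm_s\le\varepsilon$ and every transition probability into state 1 is at most $\varepsilon$.

A *run* of a module is an entire solution of (10) on its states, with the following inputs:

- The sink has value $0$. State 1 has value $v(t)\in[0,17]$, where $v$ is any $C^1$ function whose phase satisfies $|\dot z|\le K$.
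- Each $w(s)$ is any continuous function of time with values in $[m_s,1/(1-\gamma)]$.

Allowing arbitrary weights lets us combine modules without computing occupancies. In every run, values lie in $[0,X]$, so Lemma 5 gives
$$|x_s|\le X,\qquad\ell_sw(s)\sigma'(x_s)\ge\ell_sm_s\sigma'(X),\qquad|\dot x_s|\le\ell_sX/(1-\gamma).\tag{11}$$

Call $(y_+,y_-)\in[0,X]^2$ *attainable* if the following holds for all $\varepsilon>0$ and $z_0\in(0,1)$. There are an $\varepsilon$-small module and a *low point* $z_1\in(z_0,\min\{1,z_0+\varepsilon\})$ such that, in every sweep of every run,
$$|V(\mathrm{root})-y_+|\le\varepsilon\ \text{ while }\varepsilon\le z\le z_0,\qquad|V(\mathrm{root})-y_-|\le\varepsilon\ \text{ when }z=z_1.$$
So the value of the root can be made to fall from $y_+$ to $y_-$ at any chosen phase, as abruptly as desired.

**Lemma 8.** *Some attainable pair has $y_+>(1-e^{-R})X$ and $y_-<e^{-R}X$.*

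### A. Helpful lemmas

We first produce a small but abrupt fall.

**Lemma 9.** *Some attainable pair has $y_+>y_-$.*

*Proof.* The map $\mathcal T(u)=u^*+0.92(\phi(u)-\phi(u^*))$ is increasing on $[0,\infty)$. It fixes $u^*$ with slope $0.92\kappa>1$. Also $\mathcal T(0)>0$, and $\mathcal T(u)<u$ for large $u$. It therefore has nearest fixed points $0<u_-<u^*<u_+$. Its iterates tend to $u_+$ on $(u^*,u_+)$ and to $u_-$ on $(u_-,u^*)$, uniformly on compact subsets. We show that $(\phi(u_+),\phi(u_-))$ is attainable.

Given $\varepsilon$ and $z_0$, choose any admissible $z_1$, and let $v_0$ be the value of $v$ at phase $(z_0+z_1)/2$. Take a chain $s_1,\dots,s_k$ with root $s_k$ and masses $\varepsilon/k$. Action 0 always leads to the sink. Action 1 is defined as follows.

- At $s_1$, it pays $u^*-\beta v_0$ and moves to state 1 with probability $\beta/\gamma$.
- At $s_{j+1}$, it pays $\mathcal T(0)$ and moves to $s_j$ with probability $0.92/\gamma$.

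Then
$$V(s_j)=\sigma(x_{s_j})\Delta_{s_j},\qquad\Delta_{s_1}=u^*+\beta(v-v_0),\qquad\Delta_{s_{j+1}}=\mathcal T(0)+0.92\,V(s_j).$$
Choose $\beta>0$ so small that the rewards are nonnegative, $\beta/\gamma\le\min\{1,\varepsilon\}$, and $\Delta_{s_1}\in(u_-,u_+)$ for all $v\in[0,17]$. Next choose $k$ so large that $\phi(\mathcal T^{k-1}(\Delta_{s_1}))$ is within $\varepsilon/2$ of $\phi(u_+)$ for $0\le z\le z_0$, and within $\varepsilon/2$ of $\phi(u_-)$ at $z_1$.

Finally, give all states a common rate $\ell$. The functions $\tilde\Delta_j(t)=\mathcal T^{j-1}(\Delta_{s_1}(t))$ have Lipschitz constants independent of $\ell$ and of the run. By Lemma 5(2), (11) and induction on $j$, both $\Delta_{s_j}-\tilde\Delta_j$ and $x_{s_j}-\tilde\Delta_j$ tend to zero as $\ell\to\infty$, uniformly over times and runs. For large $\ell$, we thus have $|V(s_k)-\phi(\tilde\Delta_k)|\le\varepsilon/2$. ∎

The next lemma is the main step. A state abandons its rewarded action when the value behind that action falls. The value behind the other action then falls too quickly for the state to switch back.

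**Lemma 10.** *Let $(y_+,y_-)$ be attainable, $d=y_+-y_-$ and $r\in[0,R]$. Then the pair*
$$y_+'=\gamma y_++r\sigma(r),\qquad y_-'=\gamma y_-+r\sigma(r-\gamma d)$$
*is attainable.*

*Proof.* Given $\varepsilon$ and $z_0$, put $\varepsilon'=\min\{\varepsilon/(2R),z_0\}$. During a sweep, a phase increment $u$ takes time between $u/K$ and $Ku$. We make three choices, in order.

1. Take a module $U$ for $(\varepsilon',z_0)$, with low point $z_1$. By (11), its root value $V_U$ is Lipschitz in time, uniformly over runs. So there is $z_2\in(z_1,\min\{1,z_0+\varepsilon'\})$ such that $|V_U-y_-|\le2\varepsilon'$ for $z\in[z_1,z_2]$. Put $\bar z=(z_1+z_2)/2$.
2. Create a root $o$ with mass $\varepsilon'$, and with a rate $\ell_o$ so large that
$$2X\exp\big(-\ell_o\varepsilon'\sigma'(X)\min\{\varepsilon',\bar z-z_1\}/K\big)\le\varepsilon'.$$
3. Choose $0<\varepsilon''\le\min\{\varepsilon',z_2-\bar z\}$ with $K\varepsilon''\ell_oX/(1-\gamma)\le\varepsilon'$. Take a disjoint module $W$ for $(\varepsilon'',\bar z)$, with root value $V_W$ and low point $z_3\in(\bar z,\bar z+\varepsilon'')$.

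At $o$, action 1 pays $r$ and moves to the root of $U$. Action 0 pays nothing and moves to the root of $W$. The resulting module is $3\varepsilon'$-small, hence $\varepsilon$-small, and its runs restrict to runs of $U$ and $W$. Moreover,
$$\Delta_o=r+\gamma(V_U-V_W),\qquad V(o)=r\sigma(x_o)+\gamma\big[\sigma(x_o)V_U+\sigma(-x_o)V_W\big].$$

*Before the fall.* For $z\in[\varepsilon',z_0]$, both $V_U$ and $V_W$ are within $\varepsilon'$ of $y_+$, so $|\Delta_o-r|\le2\varepsilon'$. Lemma 5(1) and choice 2 give $|x_o-r|\le3\varepsilon'$ for $z\in[2\varepsilon',z_0]$. Since $\sigma'\le1/4$, on this range
$$|V(o)-y_+'|\le3R\varepsilon'/4+\varepsilon'\le\varepsilon.$$

*At the low point.* For $z\in[z_1,\bar z]$, we have $|V_U-y_-|\le2\varepsilon'$ and $|V_W-y_+|\le\varepsilon'$. Lemma 5(1) and choice 2 give $|x_o-(r-\gamma d)|\le4\varepsilon'$ at $\bar z$. By (11) and choice 3, $x_o$ moves by at most $\varepsilon'$ between $\bar z$ and $z_3$. At $z_3<z_2$, both $V_U$ and $V_W$ are within $2\varepsilon'$ of $y_-$. Therefore, at $z_3$,
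$$|V(o)-y_-'|\le5R\varepsilon'/4+2\varepsilon'\le\varepsilon.$$
So $z_3$ is a low point of the new module. ∎

### B. Proof of Lemma 8

Start from Lemma 9 and apply Lemma 10 repeatedly. Each application changes the width $d>0$ to
$$d'=\gamma d+r\big[\sigma(r)-\sigma(r-\gamma d)\big].$$
Put $u=\gamma d/2$. While $1+u\le R$, take $r=1+u$. Since
$$\sigma(1+u)-\sigma(1-u)=\frac{\sinh u}{\cosh1+\cosh u}\ge\frac{\tanh u}3\ge\frac u{3(1+u)},$$
we obtain $d'\ge\frac76\gamma d\ge1.07d$. After finitely many steps, $\gamma d>2R-2\ge1.9R$.

From then on, take $r=R$. Whenever $\gamma d\ge1.9R$, we have $d'\ge1.9R+R[\sigma(R)-\sigma(-0.9R)]\ge2.8R$, and so $\gamma d'\ge2R$. All subsequent steps therefore satisfy
$$y_+'=\gamma y_++R\sigma(R),\qquad y_-'\le\gamma y_-+R\sigma(-R).$$
Hence $y_+\to\sigma(R)X$ and $\limsup y_-\le\sigma(-R)X$. As $\sigma(-R)<e^{-R}$, finitely many steps suffice. ∎

## VIII. Proof of Theorem 1

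### A. Removing the rates

**Lemma 11.** *Let $\mathcal M$ be a two-action MDP with a full-support initial distribution $\rho$ and positive integer rates. There are a two-action MDP $\mathcal M'$, with the same discount factor and reward bound and a uniform initial distribution $\rho'$, a constant $\chi\in[\gamma,1]$, and an invariant subspace $\mathcal Y$ of its flow (6), such that:*

1. *On $\mathcal Y$, the flow is the rated flow of $\mathcal M$ up to a constant change of time, and $V(\rho')=\chi V(\rho)$.*
2. *Every entire solution lies in $\mathcal Y$.*
3. *At a stationary point, the eigenvalues of the Jacobian are those of its restriction to $\mathcal Y$, together with negative real numbers.*

*Proof.* Replace each state $s$ by $n_s=\prod_{s'\ne s}\ell_{s'}$ copies. Each copy has the rewards and transitions of $s$, and a transition to a state now goes to a uniformly random copy of it. Let $n=\sum_sn_s$. Add $N$ entry states with zero reward, from which both actions lead to each copy of $s$ with probability
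$$\frac1{\gamma N}\Big(\frac{(n+\gamma N)\rho(s)}{n_s}-1\Big).$$
These numbers sum to one over all copies, and they are nonnegative for large $N$. Under the uniform distribution, the initial mass of a copy of $s$ plus its discounted inflow from the entry states equals $\chi\rho(s)/n_s$, where $\chi=(n+\gamma N)/(n+N)$.

For every policy, all copies of $s$ have the same gap $\Delta_s$ and the same occupancy $w'(s)$. Entry states have gap zero. Let $\mathcal Y$ be the subspace on which the copies of each state have equal logits and the entry logits vanish. It is invariant. On it, $V(\rho')=\chi V(\rho)$ and $w'(s)=\chi w(s)/n_s$, which is a fixed multiple of $\ell_sw(s)$. This proves Statement 1.

Let $\Psi(x)=2x+2\sinh x$, so that $\Psi'=1/\sigma'$. The logits $x,\tilde x$ of two copies of $s$ satisfy
$$\tfrac d{dt}\big(\Psi(x)-\Psi(\tilde x)\big)=-w'(s)(x-\tilde x).$$
Along an entire solution, the right side equals $-k(t)(\Psi(x)-\Psi(\tilde x))$ with $\inf k>0$. Lemma 5(2) gives $x\equiv\tilde x$, and it also shows that the entry logits vanish. This proves Statement 2.

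In the linearization at a stationary point, each difference between copies and each entry logit obeys $\dot y=-ky$ with $k>0$. This proves Statement 3. ∎

### B. Completing the proof

**Step 1: The MDP.** Take $(y_+,y_-)$ from Lemma 8. Choose $m\le1/4$, with $1/m$ an integer, so small that
$$(1-2m)(y_+-m)\ge(1-e^{-R})X,\qquad y_-+m+2mX\le e^{-R}X.\tag{12}$$
Take a module for $z_0=1/2$ and $\varepsilon=\min\{m,(1-\gamma)\zeta m\bar\rho(1)\}$, and attach it to $\mathcal M_0$.

Give the states of $\mathcal M_0$ the initial masses $m\bar\rho$ and the rate $1/m$. Give the module's states their masses $m_s$, and add all remaining probability to the root, which then has mass at least $1-2m$. Call this MDP $\mathcal M$. The MDP of the theorem is the corresponding $\mathcal M'$ from Lemma 11.

**Step 2: Entire solutions.** For every policy of $\mathcal M$, the discounted inflow from the module into state 1 is at most $\varepsilon/(1-\gamma)\le\zeta m\bar\rho(1)$. Occupancies are linear and monotone in the initial measure. So the occupancies of states 1 and 2 are between $m$ and $(1+\zeta)m$ times their values in $\mathcal M_0$. Under the rated flow, the clock therefore obeys (8).

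Consider an entire solution of the rated flow. There are two cases.

- *The clock is identically $x^*$.* The sink's logit is zero. Applying Lemma 5(2) through the acyclic module shows that every other logit is a uniquely determined constant. This gives a stationary point $\theta^\circ$, and by Lemmas 6(2) and 11(2) it is the only one.
- *The clock is not identically $x^*$.* By Lemma 7, the module performs a run that has a sweep. By (12), $V(\rho)\ge(1-e^{-R})X$ at phase $1/2$, and $V(\rho)\le e^{-R}X$ at the low point.

By Lemma 11, every entire solution in $\mathcal M'$ other than $\theta^\circ$ thus contains points with
$$V(\rho')\ge(\gamma-e^{-R})X\qquad\text{and points with}\qquad V(\rho')\le e^{-R}X.\tag{13}$$

**Step 3: The limit set.** At $\theta^\circ$, the Jacobian of the rated flow is block triangular. Its diagonal blocks are $\mathrm{diag}(\omega)J$ and a negative scalar for every other state. By Lemmas 7(1) and 11(3), Lemma 4 applies to $\mathcal M'$.

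Almost surely, then, the compact invariant set of Lemma 3 is not $\{\theta^\circ\}$. It contains another entire solution, so the iterates accumulate at points of both kinds in (13). Multiplying by $\lambda$ restores the original units and gives the stated bounds.

The exact flow from the uniform policy stays in $\mathcal Y$, and its clock starts at $0\ne x^*$. By Lemma 7(1), it does not converge to $\theta^\circ$. The same argument therefore applies to its limit set. ∎

## IX. Proof of Theorem 2

We return to the original units and to any finite action set. Let $\mathcal V$ be the finite set of value vectors of deterministic policies. Choose $\Gamma\in(0,1]$ at most every nonzero $|A^\pi(s,a)|$ of a deterministic policy, and at most every sup-norm distance between distinct members of $\mathcal V$. Throughout, $\Omega\subset\Theta$ is any nonempty compact invariant set of the exact flow.

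### A. Helpful lemmas

**Lemma 12.** *Let $0<\xi\le\Gamma/4$. For all sufficiently small $\lambda$, every such $\Omega$ satisfies $\|V^*-V^\theta\|_\infty\le\xi$ for all $\theta\in\Omega$.*

*Proof.* Let $Y(\pi)=V^\pi(\rho)$, and let $N(\pi)$ be the norm of the vector (1). Both are continuous on the compact set of all policies. If $N(\pi)=0$, every action in the support of $\pi$ has zero advantage, so $V^\pi\in\mathcal V$. By (2), there are constants $C_0,C_1$ such that, for $\lambda\le1$,
$$\dot Y\ge N(N-C_0\lambda),\qquad\|\tfrac d{dt}V^\theta\|_\infty\le C_1.$$

Put $\xi_1=\xi\min_s\rho(s)$. Let $N_1>0$ be a lower bound for $N$ on $\{\mathrm{dist}_\infty(V^\pi,\mathcal V)\ge\xi_1/2\}$, and put $Y_1=N_1^2\xi_1/(4C_1)$. As $\lambda\downarrow0$, the compact sets $Z_\lambda=Y(\{N\le C_0\lambda\})$ decrease to a finite set. Take $\lambda$ so small that $Z_\lambda$ has Lebesgue measure less than $Y_1$, $C_0\lambda\le N_1/2$, and $\lambda\log|\mathcal A|\le\Gamma/4$.

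Every level that $Y$ crosses downward is attained at a time with $\dot Y\le0$, so it belongs to $Z_\lambda$. Hence $Y$ falls by less than $Y_1$ over any time interval. Let $\theta(0)$ minimize $Y$ on $\Omega$. Along its orbit, $Y(t)\in[Y(0),Y(0)+Y_1)$ for all $t\le0$.

Suppose that $V^{\theta(t)}$ is at distance at least $\xi_1$ from $\mathcal V$ for some $t\le0$. Then $\dot Y\ge N_1^2/2$ on the preceding interval of length $\xi_1/(2C_1)$. So $Y$ gains at least $Y_1$ there, which is impossible. By continuity, $V^{\theta(t)}$ stays within $\xi_1$ of a single $V\in\mathcal V$ for all $t\le0$.

If $V\ne V^*$, some fixed pair $(s,a)$ has $A^{\theta(t)}(s,a)\ge\Gamma/2$ for all $t\le0$. By (3), (4) and compactness, $\dot\theta_{s,a}$ is then bounded below by a positive constant on this half-line. This contradicts boundedness. Thus $V=V^*$, and $Y\ge V^*(\rho)-\xi_1$ on $\Omega$. Since $V^\theta\le V^*$ at every state, the claim follows. ∎

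**Lemma 13.** *Fix a state $s$ and a vector $q\in\mathbb R^{\mathcal A}$. If $\mathrm{sp}(Q^\theta(s,\cdot)-q)\le d$ on $\Omega$, then $\mathrm{sp}(\lambda\theta_s-q)\le(|\mathcal A|-1)d$ on $\Omega$.*

*Proof.* We may assume $\sum_aq_a=0$. Put $u=\lambda\theta_s-q$ and $y=Q^\theta(s,\cdot)-q$. By (3),
$$\dot u_a=\lambda w(s)\sum_{a'}\pi(a|s)\pi(a'|s)\big[(y_a-y_{a'})-(u_a-u_{a'})\big].$$
Let $\Sigma_k$ be the maximum of $\sum_{a\in E}u_a$ over $\theta\in\Omega$ and sets $E$ of $k$ actions. Then $\Sigma_0=\Sigma_{|\mathcal A|}=0$.

For $0<k<|\mathcal A|$, invariance makes the derivative of this sum vanish at a maximizer. The terms with $a,a'\in E$ cancel, so some $a\in E$ and $a'\notin E$ satisfy $u_a-u_{a'}\le d$. Comparing with $E\setminus\{a\}$ and $E\cup\{a'\}$ gives $2\Sigma_k\le\Sigma_{k-1}+\Sigma_{k+1}+d$.

The sequence $\Sigma_k-dk(|\mathcal A|-k)/2$ is therefore convex. It vanishes at both ends, so it is nonpositive. Finally, $\mathrm{sp}(u)\le\Sigma_1+\Sigma_{|\mathcal A|-1}\le(|\mathcal A|-1)d$. ∎

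### B. Global convergence

In this subsection, $C$ denotes constants independent of $\lambda$. Apply Lemma 12 with $\xi=\Gamma/(4|\mathcal A|)$, and then Lemma 13 with $q=Q^*(s,\cdot)$ and $d=\xi$. It follows that $\Omega$ lies in the convex set
$$\mathcal C=\{\theta\in\Theta:\lambda(\theta_{s,a}-\theta_{s,a'})\ge\Gamma/2\text{ whenever $a$ is optimal at $s$ and $a'$ is not}\}.$$
On $\mathcal C$, each nonoptimal action has probability at most $\epsilon_\lambda=e^{-\Gamma/(2\lambda)}$. The performance difference identity gives $\|V^*-V^\theta\|_\infty\le C\epsilon_\lambda$, and so optimal actions have $|A^\theta|\le C\epsilon_\lambda$. Thus $|\pi_\theta(a|s)A^\theta(s,a)|\le C\epsilon_\lambda$ for all pairs. By (1),
$$\|\partial Q^\theta/\partial\theta\|\le C\epsilon_\lambda\quad\text{on }\mathcal C.\tag{14}$$

Fix $\theta'\in\Omega$ and apply Lemma 13 with $q=Q^{\theta'}(s,\cdot)$. By (14), we may take $d=C\epsilon_\lambda\operatorname{diam}\Omega$. Using the conclusion at both $\theta\in\Omega$ and $\theta'$ gives
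$$\lambda\,\mathrm{sp}(\theta_s-\theta_s')\le C\epsilon_\lambda\operatorname{diam}\Omega.$$
The span is a norm on zero-sum vectors, so $\lambda\operatorname{diam}\Omega\le C\epsilon_\lambda\operatorname{diam}\Omega$. For small $\lambda$, this forces $\Omega$ to be a single point.

Such a set exists by Lemma 3, and the union of two such sets is another. So there is exactly one, $\{\theta_\lambda\}$. Statement 1 follows, and Lemma 3 gives Statement 2.

### C. Sample complexity

We follow the two phases of [1], with a local quadratic form in place of the optimality gap. Constants may now depend on $\lambda$.

Write $g(\theta)=\Lambda(\theta)(Q^\theta-\lambda\theta)$, where $\Lambda$ is block diagonal with blocks $w(s)(\mathrm{diag}\,\pi_s-\pi_s\pi_s^\top)$ and $\pi_s=\pi_\theta(\cdot|s)$. This matrix is positive definite on $\Theta$. At $\theta_\lambda$, the vector $Q^\theta-\lambda\theta$ is constant within each state, so every $\Lambda(\theta)$ annihilates it. The Jacobian of $g$ there is thus $\Lambda(\theta_\lambda)(\partial Q/\partial\theta-\lambda I)$.

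Equip $\Theta$ with the inner product $\langle u,u'\rangle_*=u^\top\Lambda(\theta_\lambda)^{-1}u'$. For small $\lambda$, (14) gives $\|\partial Q/\partial\theta\|\le\lambda/2$. Hence there are $\beta,\varrho>0$ such that
$$\langle u,g(\theta_\lambda+u)\rangle_*\le-\beta\|u\|_*^2\qquad\text{whenever }\|u\|_*\le\varrho.$$
Put $D_n=\|\theta_n-\theta_\lambda\|_*^2$.

*First phase.* By Statement 2, there is $\bar t>0$ with $\|\Phi_{\bar t}(\theta_1)-\theta_\lambda\|_*^2\le\delta\varrho^2/24$. Use the step $\bar t/T_1$ for $T_1$ iterations. This small step plays the role of the large batch in [1]. Doob's inequality gives $\mathbb E\max_{k\le T_1+1}\|M_k\|^2\le4G^2\bar t^{\,2}/T_1$. By Lemma 2, for large $T_1$ we have $D_{T_1+1}\le\delta\varrho^2/6$ with probability at least $1-\delta/3$. Condition on this event.

*Second phase.* For $n>T_1$, take $\eta_n=1/(\beta k_n)$, where $k_n=n-T_1+k_0$ and $k_0\ge2$. Let $\tau$ be the first $n>T_1$ with $D_n>\varrho^2$. By Lemma 1, on $\{n<\tau\}$,
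$$\mathbb E[D_{n+1}\mid\theta_1,\dots,\theta_n]\le(1-2/k_n)D_n+C_2/k_n^2,\tag{15}$$
with $C_2$ independent of $k_0$. So $D_{n\wedge\tau}+\sum_{j\ge n\wedge\tau}C_2/k_j^2$ is a nonnegative supermartingale. If $k_0\ge6C_2/(\delta\varrho^2)$, its initial value is at most $\delta\varrho^2/3$. The maximal inequality then gives $\mathbb P(\tau<\infty)\le\delta/3$.

Induction in (15) gives $\mathbb E[D_n\mathbf 1_{\tau>n}]\le C_3/k_n$, where $C_3=\max\{C_2,(k_0+1)\varrho^2\}$. By Markov's inequality and the equivalence of norms, there is $C'$ such that
$$\mathbb P(\tau>T,\ \|\theta_T-\theta_\lambda\|>\epsilon)\le\delta/3\qquad\text{for }T\ge T_1+C'\epsilon^{-2}.$$
Adding the three failure probabilities proves Statement 3. ∎

## X. Conclusion

Soft-max PG with a one-step entropy bonus can fail to converge, as conjectured in [8]. An arbitrarily small bonus can even make it lose almost all of its return infinitely often, with tabular policies, unbiased returns and a uniform initial distribution. On a fixed MDP, a small enough bonus restores global convergence. It remains open how many states a collapse requires, for which discount factors below $0.92$ it can occur, and how well the averaged iterates perform.

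## Appendix: Properties of the stochastic update

### A. Proof of Lemma 1

The pair $(s_H,a_H)$ has law $(1-\gamma)w(s)\pi(a|s)$, and $\mathbb E[\hat Q\mid s_H,a_H]=Q^\theta(s_H,a_H)$. Also,
$$\nabla\mathbb H_s=-\sum_a\pi(a|s)\log\pi(a|s)\,\nabla\log\pi(a|s).$$
These identities give unbiasedness.

As in [1], the sampling probability offsets the logarithm: $u\log^2u\le1$ on $(0,1]$. Since $\|\nabla\log\pi\|^2\le2$ and $0\le\hat Q\le(1-\sqrt\gamma)^{-1}$, we may take
$$G^2=\frac4{(1-\gamma)^2}\Big(\frac1{(1-\sqrt\gamma)^2}+\lambda^2|\mathcal A|\Big).$$
Finally, $w$ and $A$ are smooth on the compact set of policies, and both $\pi$ and $\pi\log\pi$ are bounded with bounded derivatives in $\theta$. By (3) and (4), $g$ is Lipschitz. ∎

### B. Proof of Lemma 2

Put $y_k=\Phi_{t_k-t_m}(\theta_m)$. Since $\|g\|\le G$, we have $\|y_{k+1}-y_k-\eta_kg(y_k)\|\le LG\eta_k^2$. Summing the two recursions gives
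$$\|\theta_k-y_k\|\le\|M_k-M_m\|+LG\sum_{j=m}^{k-1}\eta_j^2+L\sum_{j=m}^{k-1}\eta_j\|\theta_j-y_j\|.$$
The discrete Grönwall inequality gives the claim. ∎

### C. Proof of Lemma 3

By Lemma 1 and $\sum_n\eta_n^2<\infty$, the martingale $M_n$ is bounded in $L^2$ and converges almost surely. Thus $Z=\sup_n\|M_n\|$ is finite, and every step has norm at most $c_2G+2Z$.

The probabilities $\pi_\theta(a|s)$ increase with $\theta_{s,a}$, so $\bar\theta_s$ is at least the unweighted mean of the logits, which is zero. By (3), $g_{s,a}\ge0$ whenever $\theta_{s,a}\le-1/(\lambda(1-\gamma))$. While a coordinate stays below this level, it can therefore fall by at most $2Z$ in total. Hence every coordinate is bounded below, and the zero-sum constraint bounds it above. The same reasoning applies to the exact flow, whose bounded orbits have compact invariant limit sets.

Suppose that $\theta_{n_k}\to\theta$, and fix $t>0$. Since $\eta_n\to0$ and $t_n\to\infty$, there are indices $m_k^\pm$ with $t_{m_k^\pm}-t_{n_k}\to\pm t$. On these windows, the right side of Lemma 2 tends to zero. So $\theta_{m_k^+}\to\Phi_t(\theta)$, and every accumulation point $\theta'$ of $\theta_{m_k^-}$ satisfies $\Phi_t(\theta')=\theta$. This proves invariance. ∎

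### D. Proof of Lemma 4

We use the following case of [16, Theorem 1]. Let $y_{n+1}=y_n+\eta_n(F(y_n)+\xi_n)$, where $F$ is smooth, the steps satisfy Assumption 1, and $\xi_n$ is a martingale difference sequence. Let $y^\circ$ be a hyperbolic zero of $F$ with an eigenvalue of positive real part. Suppose that, whenever $y_n$ is in a fixed neighborhood of $y^\circ$,

- $\|\xi_n\|$ is bounded by a constant, and
- the conditional expectation of $\max\{\langle\xi_n,u\rangle,0\}$ is bounded below by a positive constant, uniformly over unit vectors $u$.

Then $\mathbb P(y_n\to y^\circ)=0$.

We check these conditions in the coordinates $x_s=\theta_{s,1}-\theta_{s,0}$. A sample with $(s_H,a_H)=(s,a)$ contributes only to coordinate $s$, where it equals
$$\frac2{1-\gamma}\big(a-\sigma(x_s)\big)\big(\hat Q-\lambda\log\pi(a|s)\big).$$
Near $\theta^\circ$, the last factor lies between two positive constants. This gives the first condition.

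Given a unit vector $u$, choose $s$ with $|u_s|\ge|\mathcal S|^{-1/2}$, and choose $a$ so that $a-\sigma(x_s)$ has the sign of $u_s$. The batch size is bounded, so the probability that every sample in the batch selects $(s,a)$ is bounded below. On this event, the inner product of the batch average with $u$ exceeds a positive constant. The mean update is less than half this constant in a small enough neighborhood of $\theta^\circ$. This gives the second condition. ∎
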